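# An Exact Threshold for Scheduling-induced Divergence in Knowledge-aided Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In knowledge-aided federated learning (KFL), devices with different models pull their features toward class means, which a server averages over the devices scheduled in each round. The existing analysis assumes that these features stay bounded. We ask whether the scheduler can make them blow up, and we determine exactly when. To every finite-state scheduler and table of label counts we attach a gain $\kappa\ge1$, computable by semidefinite programming. Let $\varrho$ bound the fraction of a device's feature energy carried by its class means. For small learning rates, $\varrho\kappa<1$ keeps the features bounded on average for all admissible models, whereas $\varrho\kappa>1$ lets one-parameter models diverge exponentially. We then classify the systems with $\kappa=1$. In particular, if devices holding all classes are sampled uniformly, any label skew gives $\kappa>1$. For arbitrary schedules we obtain a second threshold, which depends only on the temporal pattern of scheduled class volumes and is exact for every periodic pattern. Finally, changing one denominator in the aggregation rule removes the instability under every schedule, at no communication cost.

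## I. Introduction

KFL, proposed by Chen, Yi, Liu, and Nallanathan [1], lets wireless devices with different architectures learn together. Each scheduled device uploads the mean feature of each of its classes, called its knowledge. The server averages the uploads, and the next scheduled devices fit their features to the result. Since the server only averages, this loop looks harmless. Two of its properties can nevertheless combine to amplify the features. 1) *Changing Volumes:* An average formed from a few samples in one round may be the target of many samples in the next. 2) *Coupled Classes:* A device uses one extractor for all its classes, so reaching the target of one class may overshoot that of another.

For example, let two devices have class counts $(90,10)$ and $(10,90)$. Suppose their scalar features on the two classes are $(u_1,3u_1)$ and $(3u_2,u_2)$. The least-squares fit of device 1 to the knowledge of device 2 is $u_1=\frac53u_2$, and the reverse fit is $u_2=\frac53u_1$. If the devices take turns fitting each other, the knowledge grows by a factor $5/3$ in every round. This paper determines which schedules and data partitions allow such behavior.

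### A. Related Works

The exchange of class means goes back to FedProto [2], whose analysis assumes a bounded gradient for the whole local objective, including the prototype term. FedNH [3] normalizes and smooths its prototypes. The analysis of FedAPA [4] assumes full participation and bounded features. The convergence bound in [1] allows partial participation, but it also assumes bounded features. Wu et al. [5] describe a feedback loop among prototype errors and model it as a contraction. Afonin and Karimireddy [6] show that alternating distillation can degrade models. None of these works decides when the knowledge loop is stable.

On temporal scheduling patterns, Xu and Wang [7] found late participation more valuable for model averaging, while [1] reports that KFL favors a descending pattern. The round weights in the bound of [1] increase with time, so that bound does not itself explain the latter observation.

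Several ideas used here come from other fields. That averaging followed by regression can diverge under mismatched weights is known in temporal-difference learning [8], [9]. Weighted sums of storage functions are classical [10]. Our Lemma 2 is an analogue of the theorem of Colombino and Smith [11] that diagonal scaling is exact for positive systems. We track a layer's norm through homogeneity as in [12], and we handle Markov noise by a Poisson equation as in [13].

### B. Motivations and Contributions

Devices in KFL choose their models independently, so the server needs a stability test that does not require knowing those models. To our knowledge, the following results give the first exact test of this kind.

- We prove that the worst-case stability threshold is $\varrho\kappa=1$ (Theorem 1). For linear extractors, $\kappa=1$ is necessary and sufficient for the devices' disagreement to stay bounded on average, with no condition on $\varrho$ (Corollary 1).
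- We characterize $\kappa=1$ for random and round-robin scheduling. Each data partition has $\kappa=1$ either for every scheduler or for almost no independent sampling law (Theorem 2).
- We derive a threshold for temporal volume patterns, valid for arbitrary adaptive schedules. Patterns that descend class by class are stable for every $\varrho<1$ (Theorem 3).
- We give an aggregation rule that extends this guarantee to all schedules (Theorem 4).

### C. Organization and Notations

Section II describes the system, Section III establishes the threshold, and Section IV treats temporal patterns and the new rule. Section V gives exactly solved examples, and Section VI concludes. Proofs are in the Appendix. Norms of vectors and parameters are Euclidean, norms of Jacobians are operator norms, and vector inequalities hold entrywise.

## II. System Model and Learning Mechanism

There are $K$ devices and $C$ classes. Device $k$ holds a dataset $\mathcal D_k$ of size $D_k$, whose class-$c$ part $\mathcal D_{k,c}$ has size $D_{k,c}$. Let $D_c=\sum_kD_{k,c}>0$, $D=\sum_kD_k$, and $\mathcal K_c=\{k:D_{k,c}>0\}$. Sums involving class $c$ run over devices in $\mathcal K_c$. We assume that each device has distinct inputs and at least two samples of some class.

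### A. Knowledge-aided Federated Learning Mechanism

Device $k$ has a feature extractor $h_k(x;u_k)\in\mathbb R^p$, a predictor, and an empirical loss $F_k$, the mean of its sample losses. Its knowledge at the start of round $t$ is

$$\Omega_{k,c,t}=\frac1{D_{k,c}}\sum_{(x,y)\in\mathcal D_{k,c}}h_k(x;u_{k,t}).\tag{1}$$

The server broadcasts the global knowledge $(\Omega_{c,t})_c$ to the scheduled set $S_t$. Each $k\in S_t$ takes $\tau$ gradient steps of size $\eta$ in $u_k$ on $F_k+\lambda L_k$, where $\lambda>0$ and

$$L_k(u_k)=\frac1{2D_k}\sum_{(x,y)\in\mathcal D_k}\|h_k(x;u_k)-\Omega_{y,t}\|^2.\tag{2}$$

The predictor may be updated at each step. Unscheduled devices do not change. With the scheduled class volume $V_{c,t}=\sum_{k\in S_t}D_{k,c}$, the server sets

$$\Omega_{c,t+1}=\frac1{V_{c,t}}\sum_{k\in S_t}D_{k,c}\,\Omega_{k,c,t+1}.\tag{3}$$

This is Algorithm 1 of [1]. We complete it by keeping $\Omega_{c,t}$ when $V_{c,t}=0$, and by initializing $\Omega_{c,0}=\sum_kD_{k,c}\Omega_{k,c,0}/D_c$.

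No holder of class $c$ changes between two rounds that contain this class. Hence

$$\Omega_{c,t}=\sum_jw_{j,c,t}\,\Omega_{j,c,t},\tag{4}$$

where $w_{j,c,t}$ is the weight of device $j$ in the most recent average of class $c$.

### B. Scheduling Model

A *finite-state scheduler* has $S_t=S(\xi_t)$, where $\xi_t$ is an irreducible finite Markov chain unaffected by the models, and every device is scheduled in some state. This covers independent sampling, periodic schedules, and selection based on finite-state channels. Section IV allows arbitrary schedules.

The pair $\sigma_t=(\xi_t,w_t)$ is also a finite Markov chain. A fixed path through all states of $\xi$ overwrites all the weights, so some state of $\sigma$ is reachable from every other. Thus $\sigma_t$ has a unique stationary law. We denote expectation under this law by $\bar{\mathbb E}$, and the stationary probability of $k\in S_t$ by $\pi_k>0$.

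### C. Problem Formulation

Let $\mathbf h_{k,t}$ stack the features $h_k(x;u_{k,t})$ over $\mathcal D_k$, and let $\boldsymbol\omega_{k,t}$ stack the corresponding targets $\Omega_{y,t}$. Then

$$\langle\mathbf h_{k,s},\boldsymbol\omega_{k,t}\rangle=\sum_cD_{k,c}\langle\Omega_{k,c,s},\Omega_{c,t}\rangle,\qquad\|\boldsymbol\omega_{k,t}\|^2=\sum_cD_{k,c}\|\Omega_{c,t}\|^2.\tag{5}$$

The *feature energy* is $M_t=\sum_k\|\mathbf h_{k,t}\|^2$. We ask which counts and schedulers keep its time average bounded, and which allow it to grow exponentially.

## III. Stability Analysis

### A. The Exact Threshold

We use three assumptions, each required only along the iterates.

**Assumption 1.** The extractor $h_k(x;\cdot)$ is positively homogeneous of degree one in a parameter block $W_k$. At each iterate it is differentiable with Jacobian norm at most $\vartheta$, and it is $\vartheta$-Lipschitz between consecutive iterates.

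**Assumption 2.** The gradient of each sample loss with respect to the feature vector has norm at most $G$.

**Assumption 3.** For some $\varrho\in(0,1]$ and all $k,t$,

$$\sum_cD_{k,c}\|\Omega_{k,c,t}\|^2\le\varrho\,\|\mathbf h_{k,t}\|^2.\tag{6}$$

Homogeneity holds when the extractor ends in an affine or ReLU layer with weights and biases $W_k$. The gradient bounds are of the kind used in [1], but we do not bound the features. Assumption 3 is scale-free and always holds with $\varrho=1$. It says that within-class variation accounts for at least a fraction $1-\varrho$ of the feature energy.

If only a linear last layer is trained, valid values of $\vartheta$ and $\varrho$ can be computed in advance, although a bias term makes the worst-case $\varrho$ equal to one. For fully trained networks the assumptions are hypotheses about the run. Define

$$\varepsilon=\eta\lambda\tau\vartheta^2,\qquad g=\frac G\lambda,\qquad\mathcal E_{k,t}=\frac{D_k\|W_{k,t}\|^2}{2\eta\lambda\tau},\qquad\mathcal E_t=\sum_k\mathcal E_{k,t}.\tag{7}$$

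We first bound the effect of one round on one device.

**Lemma 1.** *Let Assumptions 1 and 2 hold and $\varepsilon\le1/2$. Then $\|\mathbf h_{k,t}\|^2\le2\varepsilon\mathcal E_{k,t}$ for all $k,t$. For $k\in S_t$, let $\mathbf h$ be either $\mathbf h_{k,t}$ or $\mathbf h_{k,t+1}$, and put $s=\|\mathbf h\|+\|\boldsymbol\omega_{k,t}\|+g\sqrt{D_k}$. Then $\|\mathbf h_{k,t+1}-\mathbf h_{k,t}\|\le2\varepsilon s$ and*

$$\mathcal E_{k,t+1}-\mathcal E_{k,t}\le\langle\mathbf h,\boldsymbol\omega_{k,t}\rangle-\|\mathbf h\|^2+g\sqrt{D_k}\,\|\mathbf h\|+8\varepsilon s^2.\tag{8}$$

*Proof:* Appendix A.

The scheduler enters through the rate at which the class-$c$ samples of device $k$ are pulled toward device $j$:

$$J^c_{kj}=D_{k,c}\,\bar{\mathbb E}\big[\mathbb 1\{k\in S_t\}\,w_{j,c,t}\big],\qquad d_{k,c}=\sum_jJ^c_{kj}=\pi_kD_{k,c}.\tag{9}$$

We define the *scheduling gain* as

$$\kappa=\inf_{a\in(0,\infty)^K}\kappa(a),\qquad\kappa(a)=\max_c\ \max_{0\ne x\in\mathbb R^{\mathcal K_c}}\frac{\sum_{k,j}a_kJ^c_{kj}x_kx_j}{\sum_ka_kd_{k,c}x_k^2}.\tag{10}$$

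For fixed $r$, the condition $\kappa(a)\le r$ is a linear matrix inequality in $a$. Thus $\kappa$ can be computed from the matrices $J^c$ by bisection.

**Lemma 2.** *The infimum in (10) is attained, and $\kappa\ge1$. Moreover:*

*(a) $\kappa$ is the largest $r$ for which some nonzero array $b_{k,c}\ge0$, indexed by $k\in\mathcal K_c$, satisfies*

$$\sum_{c,j}J^c_{kj}b_{k,c}b_{j,c}\ge r\sum_cd_{k,c}b_{k,c}^2\quad\text{for every }k.\tag{11}$$

*(b) $\kappa=1$ if and only if a single positive vector $a$ satisfies*

$$\sum_ka_kJ^c_{kj}=a_jd_{j,c}\quad\text{for all }c\text{ and }j\in\mathcal K_c.\tag{12}$$

*For each class separately, (12) has a positive solution on $\mathcal K_c$, unique up to scale.*

*Proof:* Appendix B.

The weights $a$ yield a Lyapunov function, and the array $b$ yields diverging models. By Lemma 2(a), the two constructions meet at the same value.

**Theorem 1.** *Fix the label counts, a finite-state scheduler, and $\varrho\in(0,1]$.*

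*(a) Let $\gamma=1-\varrho\kappa>0$. There is a constant $A$, depending only on the counts and the scheduler, such that under Assumptions 1–3 and $\varepsilon\le\gamma/A$,*

$$\frac1T\sum_{t<T}\mathbb E M_t\le A\Big(\frac{\mathcal E_0}{\gamma T}+\frac{g^2}{\gamma^2}\Big)\quad\text{for all }T\ge1.\tag{13}$$

*(b) Let $\varrho\kappa>1$. There are extractors $h_k(x;u_k)=u_k\phi_k(x)$ with scalar $u_k$, satisfying Assumptions 1 and 3 at all parameter values, and constants $\chi,\varepsilon_0>0$ with the following property. For every $0<\varepsilon\le\varepsilon_0$, the event*

$$\liminf_{t\to\infty}\ t^{-1}\log M_t\ge\chi\varepsilon\tag{14}$$

*has probability tending to one as $\min_ku_{k,0}\to\infty$, for any losses and predictors satisfying Assumption 2. If each device instead trains a bias-free linear softmax predictor from zero, by gradient descent on the cross-entropy, then (14) holds almost surely from every positive initialization.*

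*Proof:* Appendix C.

Call an extractor *linear* if it is linear in all its trainable parameters. For such extractors, Assumption 3 can be dropped. Let the *disagreement* $\Delta_t$ be the sum, over all samples on all devices, of the squared distance from the feature to the mean of its class over all devices.

**Corollary 1.** *If $\kappa=1$, then for any linear extractors there are $A,\varepsilon_0>0$ such that Assumption 2 and $\varepsilon\le\varepsilon_0$ imply $\limsup_TT^{-1}\sum_{t<T}\mathbb E\Delta_t\le Ag^2$. If $\kappa>1$, there are linear extractors for which $\Delta_t$ grows exponentially, in the sense of Theorem 1(b), for every sufficiently small $\varepsilon$.*

*Proof:* Appendix D.

*Remark 1.* Above the threshold, lowering the learning rate slows the divergence but does not prevent it. The divergence can also reach the training objective. With fixed linear softmax predictors and one strictly misclassified sample, the empirical loss in Theorem 1(b) grows exponentially too.

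### B. Systems with Unit Gain

Call two classes *proportional* if their count vectors $(D_{k,c})_k$ are proportional. Keep one class from each family of proportional classes, and join it to the devices that hold it. We call this bipartite graph the *reduced label graph*.

**Theorem 2.**

*(a) Suppose the sets $S_t$ are independent and identically distributed (i.i.d.), or cycle through fixed disjoint groups. Put $R_{k,c}=\bar{\mathbb E}[1/V_{c,t}\mid k\in S_t]$. Then $\kappa=1$ if and only if there are positive numbers $a_k,\beta_c$ with $R_{k,c}=a_k\beta_c$ whenever $D_{k,c}>0$.*

*(b) Suppose every device holds every class, and each round independently draws a uniform subset of fixed size $m$, where $1\le m<K$. Then $\kappa=1$ if and only if all devices have the same class proportions.*

*(c) If the reduced label graph is a forest, then $\kappa=1$ for every finite-state scheduler. Otherwise, $\kappa>1$ for i.i.d. scheduling under Lebesgue-almost every law on the subsets of devices.*

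*Proof:* Appendix E.

*Remark 2.* Full participation has $R_{k,c}=1/D_c$ and hence $\kappa=1$. By contrast, if no two classes are proportional and at least $C$ devices hold two or more classes, the graph has at least $K+C$ edges and contains a cycle. Unit gain is then exceptional.

## IV. Temporal Scheduling Patterns and Stable Aggregation

In this section the schedule may depend on channels, energy queues, and the models themselves. In particular, the online scheduler of [1] is covered.

### A. Temporal Scheduling Patterns

The *pattern* of class $c$ is the list $v_1,v_2,\dots$ of its nonzero volumes $V_{c,t}$, in order. Define

$$\nu(v)=\sup_x\frac{\sum_{i\ge1}v_{i+1}x_ix_{i+1}}{\sum_{i\ge1}v_ix_i^2},\tag{15}$$

where $x$ ranges over nonzero, finitely supported real sequences. Equivalently, $\nu(v)$ is the norm of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\frac12\sqrt{v_{i+1}/v_i}$. Let $U_T=\sum_{t<T}\sum_{k\in S_t}D_k$ be the total scheduled volume.

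**Theorem 3.**

*(a) Let Assumptions 1–3 hold, and let $\nu\ge1$ bound (15) for the pattern of every class. If $\gamma=1-\varrho\nu>0$ and $\varepsilon\le\gamma/(480\nu)$, then for all $T$,*

$$\sum_{t<T}\sum_{k\in S_t}\|\mathbf h_{k,t+1}\|^2\le\frac{4\mathcal E_0}\gamma+\frac{6g^2}{\gamma^2}U_T.\tag{16}$$

*(b) For every periodic sequence $v$ of integers at least 2, there is a round-robin system in which each class follows a shift of $v$ and $\kappa=\nu(v)$. All these shifts have the same value of (15). Hence Theorem 1(b) gives divergence whenever $\varrho\nu(v)>1$.*

*(c) If $v_{i+1}\le rv_i$ for all $i$, then $\nu(v)\le\sqrt r$. If $\max_iv_i\le r\min_iv_i$, then $\nu(v)\le(r+1)/(2\sqrt r)$, with equality when two volumes of ratio $r$ alternate forever.*

*Proof:* Appendix F.

*Remark 3.* Descending patterns have $\nu(v)\le1$, which gives one rigorous reason to prefer them. The descent must hold class by class. Section V shows that controlling the total volume is not enough.

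### B. Envelope Aggregation

A server cannot always arrange descending volumes, but it can fill a shortfall with its previous knowledge. Choose *envelopes* satisfying $D_c\ge\bar V_{c,0}\ge\bar V_{c,1}\ge\dots>0$ and $\bar V_{c,t}\ge V_{c,t}$. Replace (3) by

$$\Omega_{c,t+1}=\Omega_{c,t}+\frac1{\bar V_{c,t}}\sum_{k\in S_t}D_{k,c}\big(\Omega_{k,c,t+1}-\Omega_{c,t}\big).\tag{17}$$

The choice $\bar V_{c,t}=D_c$ is always available. For positive descending volumes, $\bar V_{c,t}=V_{c,t}$ recovers (3). Rule (17) is a moving average, as in [3], but its step is proportional to the scheduled class volume. It needs no extra transmission and no per-device memory.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and use (17) with any schedule.*

*(a) If Assumption 3 holds with $\gamma=1-\varrho>0$ and $\varepsilon\le\gamma/480$, then (16) holds.*

*(b) Suppose each device uploads the average of its knowledge over its $\tau$ updated iterates, which is the usual upload when $\tau=1$. Then, without Assumption 3, $\varepsilon\le1/2$ implies $\sqrt{M_T}\le\sqrt{3\mathcal E_0}+g\sqrt D\,T$.*

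*Proof:* Appendix G.

## V. Numerical Examples

The following values are exact and involve no simulation.

### A. Two Devices with Skewed Labels

For two alternating devices, a shared class contributes $\cosh\big(\frac12\log\frac{a_1D_{1,c}}{a_2D_{2,c}}\big)$ to (10). Optimizing $a_1/a_2$ gives $\kappa=\cosh(\frac14\log r)$, where $r$ is the largest odds ratio $D_{1,c}D_{2,c'}/(D_{2,c}D_{1,c'})$ among shared classes. Drawing one device uniformly instead averages $J^c$ with $\operatorname{diag}(d_{k,c})$, which changes $\kappa$ to $(1+\kappa)/2$. The counts $(90,10)$ and $(10,90)$ have $r=81$ and give the following values.

| Schedule | $\kappa$ | Divergence is possible for |
|---|---|---|
| Both devices in every round | $1$ | no $\varrho<1$ |
| One device, drawn uniformly | $4/3$ | $\varrho>3/4$ |
| One device, alternating | $5/3$ | $\varrho>3/5$ |

### B. Equal Shards and Constant Total Volume

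As in the experiments of [1], give each device two shards of equal size. Devices $1,2,3,4$ hold the classes $\{\mathsf A,\mathsf B\}$, $\{\mathsf A,\mathsf C\}$, $\{\mathsf A,\mathsf B\}$, $\{\mathsf B,\mathsf C\}$, respectively.

Alternating the groups $\{1,3\}$ and $\{2,4\}$ gives $\kappa=1$. This follows from Theorem 2(a) with $a=(1,2,1,2)$ and $\beta\propto(2,2,1)$.

Alternating $\{1,2\}$ and $\{3,4\}$ gives $\kappa=\sqrt{17}/4>1$. For the upper bound, take $a=(2,1,2,1)$. The quotient of class $\mathsf A$ is $(3x_1x_3+2x_2x_3)/(2x_1^2+x_2^2+2x_3^2)$, whose maximum is $\sqrt{17}/4$. Class $\mathsf B$ is symmetric, and class $\mathsf C$ gives 1. For the lower bound, take

$$(b_{1,\mathsf A},b_{2,\mathsf A},b_{3,\mathsf A})=(b_{3,\mathsf B},b_{4,\mathsf B},b_{1,\mathsf B})=(3,4,\sqrt{17}),\qquad b_{2,\mathsf C}=b_{4,\mathsf C}=0.$$

This array satisfies (11) with equality at $r=\sqrt{17}/4$.

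The two schedules have the same total volume in every round and use every device equally often. The weighted-volume objective of [1] scores them equally, yet only the second admits divergence at small learning rates with $\varrho<1$.

## VI. Conclusion

Scheduling can make KFL diverge at arbitrarily small learning rates, and the worst-case threshold is $\varrho\kappa=1$. Descending class volumes avoid this failure, and envelope aggregation avoids it under every schedule. These results concern boundedness under plain gradient descent. They do not address test accuracy or assert that the particular networks tested in [1] diverge. Apart from Corollary 1, the boundary $\varrho\kappa=1$ remains open, as does the exact threshold at large learning rates.

## Appendix

### A. Proof of Lemma 1

Let $\mathcal J$ be the Jacobian of the stacked features at an iterate, and let $\mathcal J_W$ be its block for $W$. Both have norm at most $\vartheta\sqrt{D_k}$. By Euler's identity, $\mathcal J_WW$ is the stacked feature vector, which proves the first claim.

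Write $\mathbf h_0,\dots,\mathbf h_\tau$ for the stacked features during the round, and $\boldsymbol\omega=\boldsymbol\omega_{k,t}$. Step $l$ changes $u_k$ by $-(\eta\lambda/D_k)\mathcal J^\top\mathbf r_l$, where

$$\mathbf r_l=\mathbf h_l-\boldsymbol\omega+\mathbf g_l,\qquad\|\mathbf g_l\|\le g\sqrt{D_k}.$$

Here $\lambda\mathbf g_l$ stacks the feature gradients of the sample losses. Expanding $\|W\|^2$ and using Euler's identity, step $l$ increases $\mathcal E_k$ by at most

$$-\frac1\tau\langle\mathbf h_l,\mathbf r_l\rangle+\frac\varepsilon{2\tau^2}\|\mathbf r_l\|^2.\tag{18}$$

Assumption 1 also gives $\|\mathbf h_{l+1}-\mathbf h_l\|\le(\varepsilon/\tau)\|\mathbf r_l\|$. Let $\delta=\max_l\|\mathbf h_l-\mathbf h\|$. Then $\|\mathbf r_l\|\le s+\delta$ and $\delta\le\varepsilon(s+\delta)$. Hence $\delta\le2\varepsilon s$ and $\|\mathbf r_l\|\le2s$, so

$$\langle\mathbf h_l,\mathbf r_l\rangle\ge\langle\mathbf h,\mathbf h-\boldsymbol\omega+\mathbf g_l\rangle-s\delta-2s\delta\ge\langle\mathbf h,\mathbf h-\boldsymbol\omega+\mathbf g_l\rangle-6\varepsilon s^2.$$

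Summing (18) over $l$ proves (8). ∎

### B. Proof of Lemma 2

*Irreducibility.* Consider a stationary trajectory. If a holder $k$ of class $c$ is scheduled, then $J^c_{kj}>0$ for every holder $j$ in the previous round containing that class. Every holder is scheduled infinitely often, so $J^c$ is irreducible on $\mathcal K_c$. For one class, (12) says that $(a_kd_{k,c})_k$ is invariant for the stochastic matrix $(J^c_{kj}/d_{k,c})$. This proves the last sentence of (b).

*Attainment.* For $k\ne j$, test (10) with $x_i=(a_id_{i,c})^{-1/2}$ on $\{k,j\}$ and zero elsewhere. This gives

$$\kappa(a)\ge\tfrac12J^c_{kj}\sqrt{a_k/(a_jd_{k,c}d_{j,c})}.$$

By irreducibility, a bound on $\kappa(a)$ bounds all ratios $a_k/a_j$ within each connected component of the device–class graph. Each component can be rescaled without changing $\kappa(a)$. Compactness and continuity give a minimizer. Taking $x=\mathbf 1$ shows that $\kappa\ge1$.

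*(a)* If (11) holds, multiply it by $a_k$ and sum over $k$. This gives $\kappa(a)\ge r$ for every $a$.

Conversely, on the simplex of arrays $y_{k,c}\ge0$ with sum one, define the continuous concave functions

$$\psi_k(y)=\sum_{c,j}J^c_{kj}\sqrt{y_{k,c}y_{j,c}}-\kappa\sum_cd_{k,c}y_{k,c}.$$

Since $J^c\ge0$, the maximum in (10) is attained at some $x\ge0$. Taking $y_{k,c}\propto x_k^2$ on the maximizing class, and zero on the others, shows that $\max_y\sum_ka_k\psi_k(y)\ge0$ for all $a>0$. By continuity this holds on the whole simplex of weights $a$.

For a continuous function on two simplices, concave in the maximizing variable and linear in the minimizing one, the maximum and minimum can be exchanged [14]. Thus some $y$ has $\psi_k(y)\ge0$ for all $k$, and $b=\sqrt y$ satisfies (11) with $r=\kappa$.

*(b)* Under (12), for any scalars or vectors $x_k$,

$$\sum_ka_kd_{k,c}\|x_k\|^2-\sum_{k,j}a_kJ^c_{kj}\langle x_k,x_j\rangle=\frac12\sum_{k,j}a_kJ^c_{kj}\|x_k-x_j\|^2.\tag{19}$$

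Hence $\kappa(a)=1$. Conversely, if $\kappa(a)=1$, the left side of (19) is a nonnegative quadratic form in $x\in\mathbb R^{\mathcal K_c}$ that vanishes at $\mathbf 1$. Its gradient vanishes there, which is (12). ∎

### C. Proof of Theorem 1

*(a)* Let $a$ attain (10), scaled so that $a_k\pi_k\ge1$ for all $k$. Throughout this part, $A$ denotes a constant depending only on the counts and the scheduler, whose value may change between occurrences.

For stacked features $\mathbf h=(\mathbf h_k)_k$ with local class means $z_{k,c}$, and a state $\sigma=(\xi,w)$, define the quadratic form

$$Q_\sigma(\mathbf h)=\sum_{k\in S(\xi)}a_k\Big(\sum_{c,j}D_{k,c}w_{j,c}\langle z_{k,c},z_{j,c}\rangle-\|\mathbf h_k\|^2\Big).$$

Its stationary mean is

$$\bar Q(\mathbf h)=\sum_{c,k,j}a_kJ^c_{kj}\langle z_{k,c},z_{j,c}\rangle-\sum_ka_k\pi_k\|\mathbf h_k\|^2.\tag{20}$$

Write $\mathbf h_t=(\mathbf h_{k,t})_k$. Applying (10) to each feature coordinate and then (6) gives $\bar Q(\mathbf h_t)\le-\gamma M_t$.

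Let $P$ be the transition matrix of $\sigma_t$. Since its stationary law is unique, the range of $I-P$ consists of all functions with stationary mean zero. We can therefore solve, coefficient by coefficient, for quadratic forms $Y_\sigma$ with

$$Y_\sigma-\sum_{\sigma'}P_{\sigma\sigma'}Y_{\sigma'}=Q_\sigma-\bar Q.$$

The same coefficients serve for every feature coordinate, so these forms have norm at most $A$. Put $\Phi_t=\sum_ka_k\mathcal E_{k,t}+Y_{\sigma_t}(\mathbf h_t)$. Since $M_t\le2\varepsilon\mathcal E_t$ and $a_k\ge1$, we have $0\le\Phi_t\le A\mathcal E_t$ once $\varepsilon\le1/A$.

By (4), $\|\boldsymbol\omega_{k,t}\|\le A\sqrt{M_t}$. Lemma 1 with $\mathbf h=\mathbf h_{k,t}$, together with (5), yields

$$\sum_ka_k(\mathcal E_{k,t+1}-\mathcal E_{k,t})\le Q_{\sigma_t}(\mathbf h_t)+Ag\sqrt{M_t}+A\varepsilon(M_t+g^2).$$

It also yields $|Y_\sigma(\mathbf h_{t+1})-Y_\sigma(\mathbf h_t)|\le A\varepsilon(M_t+g^2)$ for every $\sigma$. Let $\mathbb E_t$ denote expectation given the history up to the choice of $S_t$. The equation for $Y$ replaces $Q_{\sigma_t}$ by $\bar Q$, so

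$$\mathbb E_t\Phi_{t+1}-\Phi_t\le-\gamma M_t+Ag\sqrt{M_t}+A\varepsilon(M_t+g^2).$$

Use $Ag\sqrt{M_t}\le\gamma M_t/4+A^2g^2/\gamma$ and take $\varepsilon\le\gamma/(4A)$. The right side is then at most $-\gamma M_t/2+(A^2+1)g^2/\gamma$. Taking expectations and summing proves (13).

*(b) The models.* Take $b$ satisfying (11) with $r=\kappa$. Let $e_0,\dots,e_C$ be the standard basis of $\mathbb R^{C+1}$. For $(x,y)\in\mathcal D_k$, set

$$\phi_k(x)=b_{k,y}e_y+\zeta_k(x)e_0.$$

Here $\zeta_k$ takes opposite values on two samples of one class and vanishes elsewhere. Choose its size so that

$$N_k:=\sum_x\|\phi_k(x)\|^2=\varrho^{-1}\sum_cD_{k,c}b_{k,c}^2.$$

Then $\Omega_{k,c,t}=u_{k,t}b_{k,c}e_c$, and (6) holds with equality. Assumption 1 holds with $\vartheta=\max_{k,x}\|\phi_k(x)\|$. Devices with $N_k=0$ have zero features, so we omit their coordinates from the vectors below. For the others, define

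$$n_k=\frac{N_k}{D_k\vartheta^2}\in(0,1],\qquad(H_t)_{kj}=\frac1{N_k}\sum_cD_{k,c}b_{k,c}w_{j,c,t}b_{j,c}\ge0.$$

By (2) and (4), a local step is

$$u_k\leftarrow\Big(1-\frac{\varepsilon n_k}\tau\Big)u_k+\frac{\varepsilon n_k}\tau(H_tu_t)_k-\eta\,\partial_{u_k}F_k.$$

Let $\varepsilon\le1/2$ and $\mu_k=1-(1-\varepsilon n_k/\tau)^\tau$. Then $0\le\mu_k\le\varepsilon$ and $|\mu_k-\varepsilon n_k|\le\varepsilon^2/2$. After $\tau$ steps,

$$u_{t+1}\ge\Lambda_tu_t-f\mathbf 1,\qquad\Lambda_t=I+\operatorname{diag}\big(\mu_k\mathbb 1\{k\in S_t\}\big)(H_t-I).\tag{21}$$

The matrix $\Lambda_t$ is entrywise nonnegative, and $f=\eta\tau G\vartheta$ works under Assumption 2.

*The trained predictor.* In the softmax case we can take $f=0$. We show by induction over local steps that all $u_k$ are positive, that column 0 of each predictor matrix $\Theta$ is zero, and that $\Theta_{cc}\ge0\ge\Theta_{c'c}$ for $c'\ne c$.

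Under these conditions, all class-$c$ samples on a device have the same softmax output $\hat y$. The two values of $\zeta_k$ therefore cancel in the gradient of column 0. Column $c$ changes by a nonnegative multiple of $\mathbf y_c-\hat y$, where $\mathbf y_c$ is the one-hot label, so its signs are preserved. The derivative of the sample loss in $u_k$ is $b_{k,c}\langle\hat y-\mathbf y_c,\Theta e_c\rangle\le0$. Thus the empirical loss never decreases $u_k$, which completes the induction and gives $f=0$.

*Growth.* Let $y_k(\sigma_t)=n_k\mathbb 1\{k\in S_t\}\big((H_t\mathbf 1)_k-1\big)$. By (9) and (11),

$$\bar{\mathbb E}y_k\ge n_k\pi_k(\varrho\kappa-1)\ge2\chi,\qquad\chi:=\tfrac12(\varrho\kappa-1)\min_kn_k\pi_k>0.$$

For a block length $n$, put $Z_i=\min_k\sum_{t=in}^{in+n-1}y_k(\sigma_t)$. By the ergodic theorem and bounded convergence, we can fix $n$ so that $\mathbb E[Z_i\mid\sigma_{in}]\ge n\chi$ for every starting state. The strong law for bounded martingale differences then gives $\liminf_mm^{-1}\sum_{i<m}Z_i\ge n\chi$ almost surely.

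Expanding a product of $n$ matrices gives, for small $\varepsilon$ and a constant $A'$ independent of $\varepsilon$ and $\tau$,

$$\Lambda_{in+n-1}\cdots\Lambda_{in}\mathbf 1=\mathbf 1+\varepsilon\sum_{t=in}^{in+n-1}y(\sigma_t)+O(\varepsilon^2)\ge e^{\varepsilon Z_i-A'\varepsilon^2}\mathbf 1.$$

Set $\Gamma_m=\exp\sum_{i<m}(\varepsilon Z_i-A'\varepsilon^2)$. For $\varepsilon\le n\chi/(2A')$, almost surely $\liminf_mm^{-1}\log\Gamma_m\ge n\chi\varepsilon/2$. In particular, $\sum_m\Gamma_m^{-1}<\infty$.

The terms $-f\mathbf 1$ in one block contribute at least $-A''f\mathbf 1$, for a constant $A''$. On the event $\min_ku_{k,0}>A''f\sum_{i\ge1}\Gamma_i^{-1}$, induction with (21) gives

$$u_{mn}\ge\Gamma_m\Big(\min_ku_{k,0}-A''f\sum_{i=1}^m\Gamma_i^{-1}\Big)\mathbf 1.$$

Within a block, $u_{t+1}\ge(1-\varepsilon)u_t-f\mathbf 1$ whenever $u_t\ge0$, so the same growth rate holds at all times. Since $M_t=\sum_kN_ku_{k,t}^2$, (14) follows. The probability of the event tends to one as $\min_ku_{k,0}\to\infty$, and it equals one when $f=0$ and $u_0>0$. ∎

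### D. Proof of Corollary 1

Let $\kappa=1$, take $a$ satisfying (12) with $a_k\pi_k\ge1$, and let $W_k=u_k$. Let $\mathcal N$ be the subspace of parameter tuples whose features depend only on the label, and not on the sample or the device. By (19) and (20),

$$-\bar Q(\mathbf h)=\frac12\sum_{c,k,j}a_kJ^c_{kj}\|z_{k,c}-z_{j,c}\|^2+\sum_ka_k\pi_k\Big(\|\mathbf h_k\|^2-\sum_cD_{k,c}\|z_{k,c}\|^2\Big).$$

By irreducibility, this nonnegative form vanishes exactly on $\mathcal N$. Let $\tilde W_t$ be the component of $W_t$ orthogonal to $\mathcal N$ with respect to the squared norm $\sum_ka_kD_k\|W_k\|^2$. Use tildes for the associated quantities. Compactness gives $\bar Q(\tilde{\mathbf h}_t)\le-\gamma\tilde M_t$ for some $\gamma\in(0,1)$ depending on the extractors.

Subtract $W_t-\tilde W_t$ from all iterates of round $t$. By (4), features and targets shift equally. The residuals $\mathbf r_l$ are unchanged, so Lemma 1 applies to the shifted iterates. Projecting again at the end of the round can only reduce $\sum_ka_k\mathcal E_k$. By linearity, $\|\tilde{\mathbf h}_{t+1}-\tilde{\mathbf h}_t\|\le A\varepsilon(\tilde M_t^{1/2}+g)$. The proof of Theorem 1(a) therefore gives (13) for $\tilde M_t$. Class means minimize squared distance, so $\Delta_t\le\tilde M_t$.

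If $\kappa>1$, apply Theorem 1(b) with $\varrho\in(1/\kappa,1)$ and use $\Delta_t\ge(1-\varrho)M_t$. ∎

### E. Proof of Theorem 2

*(a)* For both schedulers, $V_{c,t}$ and $w_t$ are conditionally independent given $k\in S_t$. Hence

$$\sum_kR_{k,c}J^c_{kj}=\bar{\mathbb E}\big[\mathbb 1\{V_{c,t}>0\}w_{j,c,t}\big]=\bar{\mathbb E}\big[\mathbb 1\{V_{c,t}>0\}w_{j,c,t+1}\big]=R_{j,c}d_{j,c}.$$

The middle equality holds because the two weights have the same stationary mean and coincide when $V_{c,t}=0$. Thus $(R_{k,c})_k$ solves (12) for class $c$, and Lemma 2(b) gives the claim.

*(b)* Proportional count vectors give proportional columns of $R$, and hence $\kappa=1$.

Conversely, let $\kappa=1$ and fix two classes. Their columns of $R$ are proportional, and each is homogeneous of degree $-1$ in its count vector. Rescale the count vectors to real vectors $x,x'$ whose columns $R,R'$ are equal. With $V=\sum_{k\in S_t}x_k$ and $V'=\sum_{k\in S_t}x'_k$,

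$$0=\sum_k\pi_k(x_k-x'_k)(R_k-R'_k)=-\mathbb E\frac{(V-V')^2}{VV'}.$$

So $x-x'$ sums to zero on every $m$-subset. Since $m<K$, exchanging one element shows that its entries are equal, and therefore zero. All classes are thus proportional.

*(c)* Let $\ell^c$ be a positive solution of (12) for class $c$. Proportional classes have the same weights $w$ and the same solution. On a forest, we can choose $a_k,\beta_c>0$ with $a_k\beta_c=\ell^c_k$ by traversing each tree from a root. Then $a$ solves (12) for all classes.

Otherwise, take a cycle with distinct devices $k_1,\dots,k_r$ and distinct classes $c_1,\dots,c_r$, where $c_0=c_r$ and $k_i$ holds $c_{i-1}$ and $c_i$. For a sampling law $(q_S)$, write $V_c(S)=\sum_{k\in S}D_{k,c}$ and define the linear forms

$$\ell_{k,c}(q)=\pi_kR_{k,c}=\sum_{S\ni k}\frac{q_S}{V_c(S)}.$$

By (a), $\kappa=1$ implies $\prod_i\ell_{k_i,c_i}(q)=\prod_i\ell_{k_i,c_{i-1}}(q)$. If this holds on a subset of the simplex of positive measure, then by homogeneity it is a polynomial identity.

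Unique factorization makes $\ell_{k_1,c_1}$ proportional to some $\ell_{k_i,c_{i-1}}$. The variable $q_{\{k_1\}}$ forces $i=1$. Thus $V_{c_1}(S)/V_{c_0}(S)$ is constant over $S\ni k_1$. Taking $S=\{k_1\}$ and $S=\{k_1,j\}$ shows that $c_0$ and $c_1$ are proportional, a contradiction. ∎

### F. Proof of Theorem 3

*(a)* Let $\Sigma$, $X$, and $O$ be the sums over $t<T$ and $k\in S_t$ of $\|\mathbf h_{k,t+1}\|^2$, $\langle\mathbf h_{k,t+1},\boldsymbol\omega_{k,t}\rangle$, and $\|\boldsymbol\omega_{k,t}\|^2$, respectively. Summing (8) with $\mathbf h=\mathbf h_{k,t+1}$ and using $\mathcal E_T\ge0$ gives

$$\Sigma\le\mathcal E_0+X+g\sqrt{U_T\Sigma}+24\varepsilon(\Sigma+O+g^2U_T).\tag{22}$$

Let $v_{c,i}$ be the pattern of class $c$ before round $T$. Let $x_{c,i}$ be the norm of its global knowledge after $i$ updates. Equations (3) and (5), Jensen's inequality, and (6) give

$$X\le\sum_{c,\,i\ge1}v_{c,i}x_{c,i-1}x_{c,i},\qquad O=\sum_{c,\,i\ge1}v_{c,i}x_{c,i-1}^2,\qquad\sum_{c,\,i\ge1}v_{c,i}x_{c,i}^2\le\varrho\Sigma.$$

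Also $\sum_cv_{c,1}x_{c,0}^2\le\sum_cD_c\|\Omega_{c,0}\|^2\le M_0$. Apply (15) to the terms with $i\ge2$ and the Cauchy–Schwarz inequality to those with $i=1$. This gives $X\le\varrho\nu\Sigma+\sqrt{M_0\Sigma}$. Testing (15) on two adjacent entries shows that $v_{c,i+1}\le4\nu^2v_{c,i}$. Since $\varrho\nu<1$, we obtain

$$X\le\Big(\varrho\nu+\frac\gamma8\Big)\Sigma+\frac{2M_0}\gamma,\qquad O\le M_0+4\nu\Sigma.\tag{23}$$

Insert (23) into (22), and use $g\sqrt{U_T\Sigma}\le\gamma\Sigma/8+2g^2U_T/\gamma$ and $120\varepsilon\nu\le\gamma/4$. The result is

$$\frac\gamma2\Sigma\le\mathcal E_0+\frac3\gamma(M_0+g^2U_T).$$

Finally, $3M_0/\gamma\le6\varepsilon\mathcal E_0/\gamma\le\mathcal E_0$, which proves (16).

*(b)* Let $n\ge2$ be a period. With indices modulo $n$, let

$$\nu^\circ=\max_{y\ne0}\frac{\sum_rv_{r+1}y_ry_{r+1}}{\sum_rv_ry_r^2},$$

and fix a maximizer $y^\circ\ge0$. Repeating $y^\circ$ over many periods shows that $\nu(v)\ge\nu^\circ$. Conversely, given $x$, put $y_r=(\sum_{i\equiv r}x_i^2)^{1/2}$. This preserves the denominator of (15) and, by the Cauchy–Schwarz inequality, does not decrease the numerator. Hence $\nu(v)=\nu^\circ$, which is shift-invariant.

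Index devices and classes modulo $n$, set $D_{k,c}=v_{k+c}$, and schedule $S_t=\{t\bmod n\}$. The only nonzero entries of $J^c$ are $J^c_{k,k-1}=d_{k,c}=v_{k+c}/n$. Thus $\kappa(\mathbf 1)=\nu^\circ$, while $b_{k,c}=y^\circ_{k+c}$ satisfies (11) with $r=\nu^\circ$. So $\kappa=\nu^\circ$.

*(c)* The first claim follows by summing $v_{i+1}|x_ix_{i+1}|\le\frac{\sqrt r}2(v_ix_i^2+v_{i+1}x_{i+1}^2)$. For the second, let $\bar v=\sqrt{\min_iv_i\cdot\max_iv_i}$ and sum

$$v_{i+1}|x_ix_{i+1}|\le\tfrac12\big(\bar vx_i^2+v_{i+1}^2x_{i+1}^2/\bar v\big).$$

The coefficient of $v_ix_i^2$ is at most $\frac12(\bar v/v_i+v_i/\bar v)\le(r+1)/(2\sqrt r)$. For period two, $\nu^\circ=(v_1+v_2)/(2\sqrt{v_1v_2})$, which gives equality. ∎

### G. Proof of Theorem 4

Let $B_t=\sum_c\bar V_{c,t}\|\Omega_{c,t}\|^2$, so that $B_0\le M_0$. Write $\hat\Omega_{k,c}$ for the uploads in round $t$. Rule (17) is a convex combination, and the envelopes do not increase. Jensen's inequality and (5) give

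$$B_{t+1}\le B_t+\sum_{k\in S_t}\Big(\sum_cD_{k,c}\|\hat\Omega_{k,c}\|^2-\|\boldsymbol\omega_{k,t}\|^2\Big).\tag{24}$$

*(a)* In the notation of Appendix F, summing (24) gives $O\le M_0+\varrho\Sigma$. By (5) and (6), $X\le\frac12(\varrho\Sigma+O)\le\varrho\Sigma+M_0/2$. Thus (23) holds with $\nu=1$. Inequality (22) does not depend on the aggregation rule, so (16) follows as before.

*(b)* Use the notation of Appendix A. Since $\varepsilon/\tau\le1$, twice the quantity (18) is at most

$$\frac1\tau\big(\|\mathbf h_l-\mathbf r_l\|^2-\|\mathbf h_l\|^2\big)\le\frac1\tau\Big(\big(\|\boldsymbol\omega_{k,t}\|+g\sqrt{D_k}\big)^2-\|\mathbf h_l\|^2\Big).$$

During the round, $2\mathcal E_k-\|\mathbf h_k\|^2/\tau$ therefore increases by at most

$$\big(\|\boldsymbol\omega_{k,t}\|+g\sqrt{D_k}\big)^2-\frac1\tau\sum_{l=1}^\tau\|\mathbf h_l\|^2.$$

By Jensen's inequality, the averaged uploads satisfy $\sum_cD_{k,c}\|\hat\Omega_{k,c}\|^2\le\frac1\tau\sum_{l=1}^\tau\|\mathbf h_l\|^2$.

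Put $\Psi_t=B_t+2\mathcal E_t-M_t/\tau$. Lemma 1 gives $M_t\le\mathcal E_t$, so $\Psi_t\ge B_t+M_t$ and $\Psi_0\le3\mathcal E_0$. Add the device bounds to (24), and use $\sum_{k\in S_t}\|\boldsymbol\omega_{k,t}\|^2\le B_t$. This yields

$$\Psi_{t+1}\le\Psi_t+2g\sqrt{DB_t}+g^2D\le\big(\sqrt{\Psi_t}+g\sqrt D\big)^2.$$

Taking square roots and summing over $t<T$ completes the proof. ∎
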